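# Electronic Commerce and Optimal Search: With $n$ Identical Incumbents the Threshold for Leading Adoption Is $1+1/n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mazón & Pereira (2001) show that the owner of a market's only physical shop can gain more than a newcomer from opening a virtual shop, if monopoly profit per consumer is more than twice as high on-line as off-line. We find how far the factor 2 can be lowered with $n$ identical, separately owned physical shops. Consumers search optimally without replacement, and their reservation prices lie between the physical shops' cost and monopoly price. First, in every pure price equilibrium, an established firm that owns the only virtual shop keeps its monopoly price off-line. Second, for every demand function with single-peaked profits and every profit ratio above $1+1/n$, there is an open set of markets where price equilibria are unique and an established firm gains more than a newcomer from the first virtual shop. Third, at or below $1+1/n$, no market has this ranking for all choices of equilibria.

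**Key Words:** *Electronic Commerce, Search without Replacement, Technology Adoption, Replacement Effect*

**JEL Classification:** *D43, D83, L13, L81, O33*

# 1 Introduction

A retailer that opens a virtual shop serves on-line some customers it already had off-line. A newcomer has no such customers. This is the replacement effect of Arrow (1962), and it suggests that new firms adopt e-commerce first. How much must e-commerce reduce costs to overturn it?

Mazón & Pereira (2001), henceforth MP, study a market with one physical shop. Let $\theta$ be the ratio of on-line to off-line monopoly profit per consumer. By their Lemma 1, the new firm has the stronger incentive to open the first virtual shop if $\theta<3/2$. The old firm has the stronger incentive if $\theta>2$ and its physical shop would compete with the new firm. Doubling profit per consumer is a demanding requirement. Can less suffice when there are several physical shops?

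One would expect the opposite. The old firm's advantage is that it can keep a high price at its physical shop, and recover at its virtual shop the consumers who refuse that price. If $n-1$ rivals also charge acceptable prices, it seems that it should recover only a fraction $1/n$ of them.

We show that it can recover all of them. A consumer who rejects an expensive shop has one place fewer in which to look for the virtual shop, so her reservation price falls. If rivals charge the most that a first-time searcher will pay, she now rejects them too. The old firm thus doubles its virtual shop's share, as in MP, while giving up the business of only one physical shop out of $n$.

For $n$ identical, separately owned shops whose prices are constrained by search, this lowers the threshold from $2$ to $1+1/n$. The construction works for every demand function with single-peaked profits, and its equilibria are unique even among mixed strategies.

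Most of the work goes into showing that no other mechanism does better. In general, shops may target consumers at different stages of their search, and may randomize. We show that every market in our class has equilibria in which the old firm's gain is at most
$$\max\Big\{1,\;2-\frac{1+1/n}{\theta}\Big\}$$
times the new firm's. Hence $\theta>1+1/n$ is necessary for old firms to lead regardless of equilibrium selection.

Section 2 sets up the model, and section 3 studies search and prices. Section 4 derives the threshold. Section 5 considers a second virtual shop, and section 6 reviews earlier work. The Appendix contains all proofs.

# 2 The Model

In this section we add physical shops to MP's model with endogenous reservation prices (their section 6).

### (a) The Setting

A homogeneous good is sold by physical shops $1,\dots,n$, each owned by a different *old* firm. A *new* firm has no shop. In stage 1 a firm may open a virtual shop, labelled $0$, at cost $K$. In stage 2 shops set prices simultaneously. In stage 3 consumers search.

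We compare the game $\Gamma^{\rm new}$, where the new firm has opened the only virtual shop, with the game $\Gamma^{\rm old}$, where firm 1 has. Shops $2,\dots,n$ are the *rivals*. Let $N=n+1$.

### (b) Consumers

There is a unit mass of consumers. Each has a continuous, decreasing demand $D(p)$, which is positive exactly for $p<\bar p$. Let $S(p)=\int_p^{\bar p}D$.

A fraction $\lambda\in(0,1)$ are *new* consumers, who have Internet access. The others are *old* consumers, who are divided equally among the physical shops and do not search. Without a virtual shop, new consumers behave like old ones.

Buying off-line takes a trip that costs $\sigma$, and buying on-line involves a wait that costs $\delta\ge0$. A shop's ***offer*** is the surplus it gives: $S(p)-\sigma$ for a physical shop, and $S(p)-\delta$ for the virtual shop.

When there is a virtual shop, every shop posts its price on a Web site. New consumers do not know which site belongs to which shop. A visit costs $s\in(0,\sigma)$ and reveals the shop and its price.

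**(H.1)** Each visit is to a uniformly drawn unvisited site.

After each visit a consumer either continues, or stops and takes the best offer she has seen. She stops when indifferent, and among equal best offers she takes the latest.

### (c) Firms

Marginal costs are $c_p$ off-line and $c_v$ on-line, with $0\le c_v<c_p<\bar p$. A shop with cost $c$ chooses a price in $[c,\bar p]$, on which $(p-c)D(p)$ is strictly quasi-concave. The monopoly prices are $\hat p_p$ and $\hat p_v$. The corresponding profits per consumer are $\hat\pi$ and $\pi_v$, and
$$\theta:=\pi_v/\hat\pi>1 .$$

The monopoly offers are $\hat u:=S(\hat p_p)-\sigma$, which we assume positive, and $U:=S(\hat p_v)-\delta$. Write $\pi(u)$ for a physical shop's profit per consumer when it offers $u$. It peaks at $\hat u$ and is strictly decreasing above $\hat u$.

Let $M:=(1-\lambda)/(\lambda n)$. A physical shop that offers $u$ and sells to a share $Q$ of new consumers earns $\lambda\pi(u)(M+Q)$. Without a virtual shop, each old firm earns $\hat\pi/n$.

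After $k$ visits to physical shops, finding the virtual shop takes on average $(n-k+2)/2$ more visits. If it offers $U$, doing so is worth
$$\zeta_k:=U-\frac{s(n-k+2)}{2},\qquad k=1,\dots,n .$$
We assume throughout:

**(H.2)** $\quad\hat u<\zeta_1$ and $\zeta_n<S(c_p)-\sigma$.

For $n=1$ this says that the reservation price lies between $c_p$ and $\hat p_p$, as in MP.

### (d) Equilibrium

An ***Equilibrium*** consists of independent price distributions, one for each shop, and a stopping rule, such that:

**(E.1)** The stopping rule is optimal after every history. Unexpected prices do not change beliefs about unvisited shops.

**(E.2)** No firm gains by changing the price of any or all of its shops.

An equilibrium is *pure* if no shop randomizes.

# 3 Equilibrium of the Model

In this section we solve the model backwards, starting with search.

## 3.1 Stage 3: Search

The virtual shop's price follows from the argument of Diamond (1971).

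**Lemma 1:** In every equilibrium the virtual shop offers $U$, and no physical shop offers more than $U-s$. Conversely, if consumers expect no offer above $U$, then offering $U$ on-line is optimal whatever the physical shops charge.

From now on consumers hold the expectations of Lemma 1, so their search ends at the virtual shop at the latest. Let $R\ni0$ denote a set of unvisited shops.

**Lemma 2:** There is a ***threshold*** $z(R)$ such that a consumer stops if and only if her best offer is at least $z(R)$. Moreover:

**(i)** $U-s(|R|+1)/2\le z(R)\le U-s$.

**(ii)** Let $R'$ arise from $R$ by replacing a physical shop with offer $u$ by one with offer $u'$, where $\max\{u,y\}$ first-order dominates $\max\{u',y\}$, weakly. Then $z(R)\le y$ implies $z(R')\le y$.

**(iii)** If physical shop $j\in R$ has a deterministic offer $u_j$, then $z(R)<\max\{u_j,z(R\setminus j)\}$.

By (i) and (H.2), new consumers never accept $\hat u$. Part (iii) gives the ***Elimination*** effect: rejecting a deterministic offer that she expected makes a consumer strictly more demanding.

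## 3.2 Stage 2: The Price Games

Two kinds of equilibria of $\Gamma^{\rm old}$ matter. In a ***Covered*** equilibrium, every rival sells with probability 1 to the consumers who visit it first. In a ***Neutral*** equilibrium, shop 1 offers $\hat u$, and the same price distributions are also an equilibrium of $\Gamma^{\rm new}$.

**Proposition 1:** In every pure equilibrium of $\Gamma^{\rm old}$, shop 1 charges $\hat p_p$ and sells to no new consumer. Every such equilibrium is Covered or Neutral.

For $n=1$ the first statement is MP's Proposition 3, which holds because the old firm is alone in the market. With rivals, shop 1 could steal business by lowering its price. But a more expensive rival could do so too, and has no virtual shop to hurt. Shop 1's only advantage is that it receives the consumers whom that rival turns away. The proof matches each of these consumers with a distinct, more profitable one whom firm 1 would serve at the rival's price.

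Proposition 1 does not say that a pure equilibrium exists. The next result applies to all parameter values.

**Proposition 2:** $\Gamma^{\rm new}$ has an equilibrium, and $\Gamma^{\rm old}$ has an equilibrium that is Covered or Neutral. Both may be mixed.

Now consider markets where it pays to attract first-time searchers, but not the more demanding ones:
$$\pi(\zeta_1)(M+1/N)>\hat\pi M, \tag{1}$$
$$\pi(\zeta_{k-1})(M+1/N)>\pi(\zeta_k)(M+2/N),\qquad k=2,\dots,n. \tag{2}$$

**Proposition 3:** Under (1) and (2), each game has exactly one equilibrium, mixed strategies included. It is given in Table 1.

**Table 1: Offers and Shares of New Consumers**

| Game | Shop 1's offer | Rivals' offer | Shop 1's share | Each rival's share | Virtual shop's share |
|---|---|---|---|---|---|
| $\Gamma^{\rm new}$ | $\zeta_1$ | $\zeta_1$ | $1/N$ | $1/N$ | $1/N$ |
| $\Gamma^{\rm old}$ | $\hat u$ | $\zeta_1$ | $0$ | $1/N$ | $2/N$ |

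In $\Gamma^{\rm old}$, a consumer who starts at shop 1 requires at least $\zeta_2$ at every later shop. She passes every rival she meets and buys from firm 1 on-line.

# 4 Incentives to Open the First Virtual Shop

In this section we compare the two firms' gains, before the set-up cost. Let $V$ be the new firm's profit in an equilibrium of $\Gamma^{\rm new}$. Let $\Delta$ be firm 1's profit in an equilibrium of $\Gamma^{\rm old}$, minus $\hat\pi/n$. We say that ***old firms lead*** if $\Delta>V$ for every choice of equilibria of the two games. Let
$$\kappa:=2-\frac{1+1/n}{\theta}.$$

**Proposition 4:** Fix $n\ge1$, and any demand function and marginal costs as in section 2.

**(i)** For all $(\lambda,\sigma,\delta,s)$ satisfying (H.2), the two games have a pair of equilibria with $\Delta\le\max\{1,\kappa\}V$. Every pure equilibrium of $\Gamma^{\rm old}$ belongs to such a pair.

**(ii)** On a non-empty open set of $(\lambda,\sigma,\delta,s)$ satisfying (H.2), both games have a unique equilibrium, and $\Delta=\kappa V$.

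Hence old firms lead for some $(\lambda,\sigma,\delta,s)$ satisfying (H.2) if and only if
$$\theta>1+\frac1n .$$

In a Neutral equilibrium, joint ownership changes nothing, and only the replacement effect remains. In a Covered equilibrium, joint ownership can raise the virtual shop's share from $1/N$ to $2/N$, but no further. That gain is worth $\lambda\pi_v/(n+1)$, while the replaced business is worth $\lambda\hat\pi/n$. Part (i) does not claim the bound for every mixed equilibrium, and the threshold does not require this.

With linear demand, the condition is that $c_p-c_v$ exceed a fraction $2(\sqrt{1+1/n}-1)$ of the off-line monopoly margin. This fraction is 83% for $n=1$, and under 10% for $n=10$.

For an example, let $D(p)=1-p$, $c_p=.2$, $c_v=.04$ and $n=4$. Then $\theta=1.44$, which lies in the range where MP's new firm is the more eager one. Let $\lambda=1/101$, $\sigma=.04$, $s=.015$ and $\delta=.02525$. Then $M=25$, $\hat\pi=.16$, and
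$$\big(\pi(\zeta_1),\dots,\pi(\zeta_4)\big)\approx(.15910,\ .15778,\ .15596,\ .15368),$$
so (H.2), (1) and (2) hold. In $\Gamma^{\rm old}$ the virtual shop charges $.52$, the rivals $.57$, and shop 1 charges $.60$. The old firm gains 13% more than the new firm would.

# 5 A Second Virtual Shop

In this section we show that a new firm that will not go first may want to follow. In MP, the old firm's virtual shop never raises the new firm's profit. This property is special to $n=1$.

**Proposition 5:** For $n\ge2$, the open set in Proposition 4 (ii) can be chosen so that, if firm 1 and the new firm both open virtual shops, the new firm earns $\frac{n+1}{2}V$ in the unique equilibrium.

With two virtual shops, a good offer is easier to find, and in these markets all physical shops give up on new consumers. Thus, if $\theta>1+1/n$ and $K$ is slightly above $V$, firm 1 would open a virtual shop on its own, whereas the new firm would open one only if firm 1 did.

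# 6 Related Literature

This section places the results in three lines of work. The first concerns adoption incentives. The model, and the case $n=1$ of Table 1, are due to MP. Dinlersoz & Pereira (2007) study an adoption race between one established firm and one entrant. Gilbert & Newbery (1982) reverse Arrow's ranking through preemption, which plays no role here. Chen & Schwartz (2013) show that a monopolist can value a new product more than an entrant does, because it coordinates the prices of the old and new products. Firm 1 has that motive too. Our contribution is to show that optimal search can preserve its full force against any number of rivals, and to find the resulting exact threshold.

The second concerns sequential search. Lemma 1 follows Diamond (1971) and Reinganum (1979). That the cost of locating a cheap shop grows with the number of shops is a theme of Stiglitz (1987), who considers sampling with and without replacement. Janssen & Parakhonyak (2014) obtain non-stationary stopping rules from costly recall.

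The third concerns sellers with several offers. In Salop (1977), Ireland (2007) and Petrikaitė (2018), firms use multiple prices or products to exploit search frictions. In Kuniavsky (2012), chains charge one price at all their stores, and in the equilibria he studies consumers buy at the first store. Here the old firm profits from making its visitors search on, because doing so turns them against its rivals.

# Appendix

Except in the proofs of Propositions 4 and 5, profits are divided by $\lambda$. By (H.1), we may give each new consumer a uniformly random *order* of the shops, which she follows until she stops.

### Proof of Lemma 1

Let $\bar u$ be the highest offer in any shop's support. A consumer buys at the first shop where she sees at least $\bar u-s$. Suppose $\bar u>U$. With positive probability some shop offers more than $\max\{U,\bar u-s\}$, and hence more than its monopoly offer. Lowering this offer slightly changes no consumer's choice and raises profit. So $\bar u\le U$.

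If consumers expect no offer above $U$, the offer $U$ is accepted by everyone who reaches shop 0. Who reaches shop 0 does not depend on its offer. Its owner earns $\pi_v$ from each of these consumers by offering $U$, and strictly less with any other offer, wherever they then buy. So $U$ is the unique optimum.

Finally, a physical offer above $U-s$ can be lowered to $U-s>\hat u$ without changing any consumer's choice. ∎

### Proof of Lemma 2

Let $g(R,y)$ be the largest expected net gain from making at least one more visit while holding $y$. It is continuous in $y$, and equals $-s$ for $y\ge U$. It is strictly decreasing for $y<U$, because the next visit is to shop 0 with probability $1/|R|$.

Clearly $g(R,U-s)\le0$. Searching until shop 0 is found shows that $g(R,y)\ge0$ at $y=U-s(|R|+1)/2$. So $g(R,\cdot)$ has a unique zero $z(R)$, and (i) holds.

By backward induction, $g(R,y)$ depends only on the distributions of the variables $\max\{u_j,y\}$, and is monotone in each. This gives (ii).

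For (iii), let $y=\max\{u_j,z(R\setminus j)\}$. Shop $j$ cannot improve on $y$. If visiting $j$ were free, the consumer would in effect face $R\setminus j$, where she cannot gain. Since her next visit is to $j$ with probability $1/|R|$, we get $g(R,y)\le-s/|R|<0$. ∎

### Proof of Proposition 1

Let $u_1,\dots,u_n$ be the equilibrium offers, and let $A$ be the set of all shops. Lemma 2 (iii) has two consequences.

**(a)** Suppose a consumer holds less than $z(R)$, visits $j\in R$, and sees $u_j$. If $u_j\ge z(R\setminus j)$, then $u_j>z(R)$, and she buys from $j$. Otherwise $z(R\setminus j)>z(R)$, and she continues. In particular, an offer accepted in equilibrium exceeds all offers seen before it.

**(b)** If $z(R)\le y$, this remains true after adding to $R$ shops with offers at most $y$.

A rival that sells to no new consumer offers $\hat u$, and a shop that sells to some offers more than $\hat u$. Suppose, for a contradiction, that shop 1 sells to new consumers. Write $u=u_1$.

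**Case 1: no rival offers less than $u$.** By (a), shop 1's customers visit it first, so $z(A\setminus1)\le u$. By Lemma 2 (ii), $z(A\setminus j)\le u$ for every rival $j$. So everyone buys at the first shop visited.

A rival offering more than $u$ could lower its offer to $u$ and keep its customers. Thus all rivals offer $u$. Also $u=z(A\setminus1)$, or else shop 1 could lower its offer.

Let shop 1 offer $\hat u$ instead. Its visitors continue with threshold $u$. By (a) they reject every rival and reach shop 0. Firm 1 earns more on them and more on its old consumers, a contradiction.

**Case 2: some rival offers less than $u$.** Let $w\ge\hat u$ be the highest such offer, and let rival $j$ make it. Then $\pi(w)>\pi(u)$.

For $i\in\{1,j\}$, let $Q_i(x)$ be shop $i$'s share if it offers $x$ and the other shops keep their offers. Let $Q_0(x)$ be shop 0's share if shop 1 offers $x$. Firm 1 does not prefer $w$, and firm $j$ does not prefer $u$. Adding these two conditions gives
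$$\pi(u)\,[Q_1(u)-Q_j(u)]\ \ge\ \pi(w)\,[Q_1(w)-Q_j(w)]+\pi_v\,[Q_0(w)-Q_0(u)]. \tag{3}$$

We bound the three brackets. Let $Y$ be the set of orders in which, in equilibrium, the consumer buys from shop 1 after visiting $j$. Let $\tau$ exchange the positions of $1$ and $j$. By (a) and the choice of $w$, all offers seen before an equilibrium purchase from shop 1 are at most $w$.

*Step 1: $Q_1(u)-Q_j(u)\le\Pr(Y)$.* Suppose shop 1 sells in an order $\omega\notin Y$. In $\tau\omega$ the consumer reaches $j$ at the same position. Her unvisited set now contains $1$ in place of $j$. Both shops are expected to offer at most $u$, so by Lemma 2 (ii) her threshold is still at most $u$. Hence $j$ would sell in $\tau\omega$ by offering $u$.

For $\omega\in Y$, let $a<b<c$ be the positions of $j$, $1$ and $0$. Put $\omega$ in $Y_1$ if the consumer stops at position $a$ of $\tau\omega$ when shop 1 offers $w$. Otherwise put it in $Y_2$.

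*Step 2: $Q_1(w)-Q_j(w)\ge\Pr(Y_1)$.* Let $B$ be the set of orders in which $j$ sells in equilibrium. In these, $j$ precedes $1$, by (a). Applying $\tau$ replaces the unvisited offer $u$ by the lower offer $w$. So by Lemma 2 (ii), shop 1 sells on $\tau B$ when it offers $w$.

It also sells on $\tau Y_1$, since the consumer stops there and has seen nothing better than $w$. The sets $B$ and $Y_1$ are disjoint, which proves the claim.

*Step 3: $Q_0(w)-Q_0(u)\ge\Pr(Y_2)$.* Lowering shop 1's offer never makes a consumer stop earlier. So it suffices to count orders in which she reaches shop 0 under $w$ but not under $u$.

Given $\omega\in Y_2$, form the order with $1$ at $a$, $0$ at $b$ and $j$ at $c$. This map is injective, since it relabels three shops.

If shop 1 offers $w$, the consumer continues at $a$, because her unvisited set is the same as in $\tau\omega$. So her threshold exceeds $w$. The shops between $a$ and $b$ offer at most $w$. By (a) she rejects them and reaches shop 0.

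If shop 1 offers $u$, she stops at $a$. Indeed, her unvisited set is the one with which she accepted $u$ in $\omega$, enlarged by $j$ and the shops between $a$ and $b$. By (b), its threshold is at most $u$.

*Step 4: $Q_0(w)>Q_0(u)$.* There is an order in which shop 1 sells with $u$ but not with $w$, since otherwise firm 1 would strictly prefer $w$. In that order, under $w$, the consumer continues after shop 1, because had she stopped she would have bought there. Move shop 0 to the next position. She then reaches it under $w$ but not under $u$.

Both $\pi(w)$ and $\pi_v$ exceed $\pi(u)$. By Steps 2–4, the right side of (3) strictly exceeds $\pi(u)\Pr(Y)$. By Step 1, the left side does not. This is a contradiction.

So shop 1 sells to no new consumer. The offer $\hat u$ uniquely maximizes its profit on old consumers and never causes anyone to stop. Hence $u_1=\hat u$.

**Classification.** If rival $j$ sells to some new consumer, then (a) and (b) give $z(A\setminus j)\le u_j$. So if all rivals do, the equilibrium is Covered.

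Otherwise some rival $j$ offers $\hat u$. Shops $1$ and $j$ are then in symmetric positions. Since $j$ has no profitable deviation, neither has a separately owned shop 1. The rivals' problems do not depend on who owns shop 0, and by Lemma 1 neither does shop 0's optimal offer. The equilibrium is Neutral. ∎

### Thresholds when shops randomize

Let $F$ be a distribution of offers $u\le U-s$, and let $T(y)=E_F\max\{u,y\}$. For $r\ge0$ define
$$a_r=-s+\frac{U+rT(a_{r-1})}{r+1},\qquad b_r=-s+\frac{U+a_r+rT(b_{r-1})}{r+2}, \tag{4}$$
omitting the $T$ terms when $r=0$.

**Lemma 3:** Both sequences are strictly decreasing, and $b_r\le a_{r+1}$. If $R$ consists of shop 0 and $r$ shops that draw independently from $F$, then $z(R)=a_r$. If $R$ also contains one shop that never offers more than $a_r$, then $z(R)=b_r$.

**Proof:** By induction, all terms and their images under $T$ are at most $U-s$. The number $a_r+s$ is a weighted average of $U$ and $T(a_{r-1})<U$. As $r$ rises, the weight on $U$ falls and, inductively, the other term does not rise. So $a_r$ is strictly decreasing.

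A second induction gives $(r+2)(b_r+s)\le a_r+(r+1)(a_r+s)$, so $b_r<a_r$.

Let $h_r=(U+a_r)/2$. Since $U\ge T(a_r)+s$ and $a_{r+1}\ge T(a_r)-s$, we have $h_{r+1}\ge T(a_r)\ge T(b_r)$. Therefore, by induction,
$$b_{r+1}+s=\frac{2h_{r+1}+(r+1)T(b_r)}{r+3}\le\frac{2h_{r+1}+rT(b_r)}{r+2}<\frac{2h_r+rT(b_{r-1})}{r+2}=b_r+s .$$

We claim that holding $y\le U-s$ is worth $\max\{y,a_r\}$ with the first kind of set, and $\max\{y,b_r\}$ with the second. Assume this for smaller sets. If $y\le a_r$, respectively $y\le b_r$, then $y$ is below every possible next threshold. So (4) is exactly the value of continuing. This proves the claim and identifies the thresholds.

Finally, replace one of $r+1$ shops drawing from $F$ by a shop offering less than $a_{r+1}$. Lemma 2 (ii) gives $b_r\le a_{r+1}$. ∎

### Proof of Proposition 2

Let shop 0 offer $U$. By Lemma 1, only deviations by physical shops need checking. We start with $\Gamma^{\rm old}$. If $n=1$, offering $\hat u$ is optimal, and the equilibrium is Covered. Let $n\ge2$.

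*Step 1: an auxiliary game.* When a consumer visits a rival, her *state* records the number $r\in\{0,\dots,n-2\}$ of rivals left, and whether she has visited shop 1. Take a trial vector
$$(a_0,\dots,a_{n-1},b_0,\dots,b_{n-2})\in[\zeta_1,\zeta_n]^{2n-1}.$$
Give a state the threshold $a_r$ if shop 1 has been visited, and $b_r$ if not.

A rival's *plan* is a set of states. The rival offers the highest threshold among these states, or $\hat u$ if the plan is empty. By stipulation, it sells exactly in the states of its plan. Firm 1 has two plans: offer $\hat u$ and sell to no new consumer off-line, or offer $a_{n-1}$ and sell to those who visit shop 1 first. Payoffs are continuous in the trial vector and multilinear in the lotteries over plans.

Take a trial vector, a common lottery for the rivals, and a lottery for firm 1. Map them to the best responses of a rival and of firm 1, and to the vector that (4) assigns to the rivals' offer distribution $F$. That vector varies continuously, and lies in $[\zeta_1,\zeta_n]^{2n-1}$ by Lemmas 2 (i) and 3. Kakutani's theorem gives a fixed point.

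*Step 2: actual search.* Shop 1 offers at most $a_{n-1}$. So by Lemma 3 the fixed point's thresholds are the true ones, and they rise along every search path. A rejected offer is therefore never recalled.

A rival's offer is accepted in all states of its plan. It might also be accepted in another state. If the plan is a best response, that state has probability zero in the auxiliary game, since otherwise adding it would raise sales at the same offer, which is profitable by (H.2). By induction on the number of visits, actual and stipulated search coincide almost surely.

Arrivals at a rival do not depend on its own offer. So an offer $x$ earns at most as much as the plan consisting of all states with threshold at most $x$. Rivals therefore optimize.

For firm 1, a plan in use earns its stipulated payoff. An unused plan earns at most its stipulated payoff, since rivals can only be accepted more often than stipulated. It remains to check firm 1's other offers.

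*Step 3: rivals never use the empty plan.* Every rival then offers at least $b_{n-2}$, which is the lowest threshold and applies on a first visit. So shop 1 receives only first visits, and its best offer is $\hat u$ or $a_{n-1}$. We have a Covered equilibrium.

*Step 4: rivals use the empty plan with positive probability.* Each rival $j$ then earns $\hat\pi M$. Writing $Q_i(x)$ for shop $i$'s expected share with offer $x$,
$$\pi(x)(M+Q_j(x))\le\hat\pi M\quad\text{for all }x. \tag{5}$$
Since $a_{n-1}\ge b_{n-2}$, this gives $\pi(a_{n-1})(M+1/N)\le\hat\pi M$. The plan $\hat u$ also brings firm 1 strictly more on-line sales, so firm 1 uses only that plan.

We claim that $Q_1(x)\le Q_j(x)$. Fix the rivals' realized offers, and an order in which shop 1 sells by offering $x$. Exchange $1$ and $j$, and let $j$ offer $x$ and shop 1 offer $\hat u$.

- If $1$ preceded $j$, the earlier thresholds are unchanged. The threshold for $x$ changes from some $a_r$ to $b_{r-1}\le a_r$.
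- If $j$ preceded $1$, the consumer now rejects $\hat u$ at $j$'s former position. The thresholds between the two positions change from $b_r$ to $a_{r+1}\ge b_r$, so she still rejects those shops. The threshold for $x$ is unchanged.

In both cases $j$ sells, which proves the claim. By (5), $\hat u$ maximizes shop 1's own profit. It also maximizes shop 0's sales. So the profile is an equilibrium of both games, and is Neutral.

For $\Gamma^{\rm new}$, repeat Steps 1 and 2 treating all $n$ shops as rivals, with states $r=0,\dots,n-1$ and thresholds $a_r$. ∎

### Proof of Proposition 3

Suppose no physical shop is expected to offer more than $\zeta_k$. If all offered exactly $\zeta_k$, then (4) would give $a_{n-l}=\zeta_l$ for every $l\ge\max\{1,k-1\}$. Lemmas 2 (i), 2 (ii) and 3 therefore imply:

**(c)** The threshold after $l$ visits equals $\zeta_l$ if $l\ge k-1$, and is at most $\zeta_{k-1}$ otherwise.

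Since $\pi(\zeta_{k-1})>\pi(\zeta_k)$, condition (2) implies
$$\pi(\zeta_{k-1})(M+q)>\pi(\zeta_k)(M+q+1/N)\quad\text{for all }q\ge1/N. \tag{6}$$

Take any equilibrium. By Lemma 1 no physical offer exceeds $\zeta_n$. Suppose none exceeds $\zeta_k$, where $k\ge2$, and compare an offer $x\in(\zeta_{k-1},\zeta_k]$ with $\zeta_{k-1}$.

By (c), both offers are accepted by everyone who arrives within $k-1$ visits. This is a share $q\ge1/N$. Under $\zeta_{k-1}$, all later arrivals end at shop 0. The offer $x$ gains sales only if $x=\zeta_k$, and then only from those arriving on their $k$-th visit, a share of at most $1/N$.

By (6), $\zeta_{k-1}$ gives the physical shop strictly more profit. It gives shop 0 no fewer sales. So in either game no offer exceeds $\zeta_{k-1}$. By induction, none exceeds $\zeta_1$, and the thresholds are $\zeta_1,\dots,\zeta_n$.

The only candidates left are $\hat u$ and $\zeta_1$. By (1), a separately owned shop chooses $\zeta_1$. In $\Gamma^{\rm old}$ firm 1 chooses $\hat u$, since
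$$\hat\pi M+2\pi_v/N>\pi(\zeta_1)(M+1/N)+\pi_v/N .$$
This proves uniqueness.

Conversely, in these profiles an offer $\zeta_k$ attracts at most $k/N$. Applying (6) repeatedly shows that a separately owned shop earns less with it than with $\zeta_1$, for $k\ge2$. Any other offer is worse than the nearest threshold below it, or than $\hat u$. In $\Gamma^{\rm old}$ shop 1 receives only first visits, so it has no reason to exceed $\zeta_1$. Both profiles are equilibria. ∎

### Proof of Proposition 4

**(i)** By Propositions 1 and 2, it suffices to consider Covered and Neutral equilibria.

Pair a Neutral equilibrium with the same prices in $\Gamma^{\rm new}$. Then $\Delta=V-\lambda\hat\pi/n<V$.

Pair a Covered equilibrium with any equilibrium of $\Gamma^{\rm new}$. By Lemma 1, $V\ge\lambda\pi_v/N$. In $\Gamma^{\rm old}$ the rivals serve at least $(n-1)/N$ of new consumers, so firm 1 serves at most $2/N$. It earns at most $\pi_v$ on each of them, and at most $\hat\pi$ on each old consumer. Since $\kappa>0$,
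$$\Delta\le\lambda\Big(\frac{2\pi_v}{N}-\frac{\hat\pi}{n}\Big)=\kappa\,\frac{\lambda\pi_v}{N}\le\kappa V. \tag{7}$$

**(ii)** Choose $\sigma\in(0,S(\hat p_p))$, and then $s>0$ with
$$s(n+1)/2<\min\{\sigma,\ S(c_p)-S(\hat p_p)\}.$$
First choose $\delta$ so that $\zeta_1=\hat u$. Then $\delta>0$, because $\hat p_v\le\hat p_p$, and $\zeta_n<S(c_p)-\sigma$.

At these values, (1) holds for every $M$. Condition (2) holds for all large $M$, because $\pi(\zeta_k)$ is strictly decreasing in $k$. Fix $\lambda$ small enough, and then lower $\delta$ slightly. Now (H.2), (1) and (2) all hold. They are strict inequalities, so they hold on an open set. There, Proposition 3 gives equality throughout (7).

The last statement follows because $\kappa>1$ if and only if $\theta>1+1/n$. ∎

### Proof of Proposition 5

In the preceding construction, take $M$ so large that also
$$M\,[\hat\pi-\pi(\hat u+s/6)]>\pi_v. \tag{8}$$

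The proof of Lemma 1 applies to each of the two virtual shops, so both offer $U$. After visiting a physical shop, a consumer needs on average at most $(n+2)/3$ visits to find one of them. Her threshold is thus at least
$$U-s(n+2)/3=\zeta_1+s(n-1)/6>\hat u+s/6 .$$
By (8), any offer that meets it loses more on old consumers than all new consumers are worth. So $\hat u$ is the unique best offer of every physical shop. The virtual shops split the new consumers equally, and the new firm earns $\lambda\pi_v/2=\frac{n+1}{2}V$. ∎
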